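# A Duality between Strict Constraint Qualifications and Residual-Based Sequential Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every sequential optimality condition has a weakest strict constraint qualification, and strengthening the condition can only weaken that qualification. We prove the converse for first-order conditions that are defined by a vanishing residual in the constraint values and multipliers and that obey four elementary rules. This class contains AKKT, AGP, LAGP, SAKKT, CAKKT, PAKKT, PCAKKT and the condition describing the limits of the inexact quadratic penalty method. Given a problem and a feasible point, we append two variables and $2n+2$ explicit inequalities. For all conditions in the class at once, the new system satisfies the weakest strict constraint qualification exactly when the original point violates the condition. Hence the implications between these qualifications are precisely the reversed implications between the conditions, for $C^1$, smooth, analytic or polynomial data. For $C^1$ data, and for lower semicontinuous residuals that vanish at null multipliers and do not single out linear constraints, both are equivalent to a comparison of stopping criteria at one and the same iterate. An example shows that the duality fails if the vanishing residual is replaced by a boundedness requirement.

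**Key words:** Nonlinear programming, Sequential optimality conditions, Strict constraint qualifications, Stopping criteria, Penalty methods.

## 1 Introduction

This paper deals with the problem

$$\text{Minimize } f(x) \ \text{ subject to } \ c_i(x)=0\ (i\in E),\quad c_i(x)\le 0\ (i\in I), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^q$ are continuously differentiable and $E,I$ partition $\{1,\dots,q\}$.

A typical sequential optimality condition $A$ requires, at a feasible point $x^*$, points $x^k\to x^*$ and multipliers $\lambda^k$ such that

$$\nabla f(x^k)+\nabla c(x^k)\lambda^k\to0\qquad\text{and}\qquad r_A(c(x^k),\lambda^k)\to0. \tag{1.2}$$

The residual $r_A$ measures some form of complementarity, and it is what distinguishes one condition from another. The constraints are *$A$-regular* at $x^*$ if $A$ implies the Karush-Kuhn-Tucker (KKT) conditions there for every objective function. This property is the weakest strict constraint qualification associated with $A$. It plays for $A$ the role that Guignard's condition plays for local optimality [10].

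Andreani, Martínez, Ramos and Silva identified AKKT-regularity with the Cone Continuity Property (CCP) in [5]. In [6] they characterized regularity for AGP [14], LAGP [2], SAKKT [11] and CAKKT [7]. The same program was later carried out for PAKKT [1], for PCAKKT [8] and for the limit points of augmented Lagrangian methods [3], and it has reached geometric constraints [15], Banach spaces [9] and continuous-time problems [16].

The final section of [6] distinguishes two ways of comparing sequential optimality conditions. The *direct* analysis asks whether $B$ implies $A$. The *indirect* analysis asks whether $A$-regularity implies $B$-regularity. A direct implication obviously gives an indirect one. In the other direction, the practice has been to build a separate example for each pair of qualifications. The difficulty is that regularity records only whether *some* objective function produces a non-KKT point. A problem that separates $A$ from $B$ may well have constraints that are regular for neither.

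We prove that the indirect analysis nevertheless loses nothing. The following results hold for conditions of the form (1.2) that satisfy the four rules of Definition 3.1.

1. The condition $A$ can be recovered from $A$-regularity: $x^*$ satisfies $A$ if and only if an explicit *companion system*, which does not depend on $A$, fails to be $A$-regular (Theorem 4.1).
2. $A$-regularity implies $B$-regularity if and only if $B$ implies $A$. This holds within each of the classes of $C^s$, analytic and polynomial data, with arbitrary numbers of variables and constraints (Theorem 4.2).
3. For $C^1$ data, under mild additional hypotheses on the residuals, these statements hold if and only if every sufficiently accurate iterate for $B$ passes the stopping test of $A$ after a small change of multipliers (Theorem 5.3). Two qualifications can therefore be separated by exhibiting a sequence of numbers.
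4. $A$ holds at all local minimizers if and only if $A$-regularity is a constraint qualification (Theorem 6.1).

To our knowledge, no general converse of this kind has appeared before. The companion system uses two familiar devices: turning the objective function into a constraint, and thin cusps like those in the examples that separate weak constraint qualifications [4, 5].

Section 2 discusses a classical special case, and Section 3 describes the class of conditions. The duality is proved in Section 4. Section 5 gives the numerical criterion and its applications. Section 6 treats local optimality and the qualifications of Abadie and Guignard. Section 7 comments on the scope of the results.

**Notation**

The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. Multipliers belong to $\Lambda=\{\lambda\in\mathbb R^q:\lambda_i\ge0\text{ for } i\in I\}$. We write $a^-=\max\{0,-a\}$. For $y\in\mathbb R^q$, the vector $y^+$ has entries $y_i$ for $i\in E$ and $\max\{0,y_i\}$ for $i\in I$, and $y$ is *feasible* if $y^+=0$. The closed Euclidean ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$. A *system* is a list of constraints together with a feasible point $x^*$. Its *KKT cone* is

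$$K=\{\nabla c(x^*)\lambda:\ \lambda\in\Lambda,\ \lambda_ic_i(x^*)=0\text{ for all }i\},$$

so that KKT means $-\nabla f(x^*)\in K$.

## 2 Example: Recovering the Fritz John condition

In Scaled-AKKT, the gradient of the Lagrangian is divided by $\max\{1,\|\lambda^k\|_\infty\}$. The arguments of [6, Section 2] show that this is the Fritz John condition. Its weakest strict constraint qualification says that either the Mangasarian-Fromovitz qualification (MFCQ) [13] holds or the KKT cone is the whole space.

Append to (1.1) the inequality $f(x)-f(x^*)\le0$ and one unused variable. Because of that variable, the new KKT cone is not the whole space. Moreover, MFCQ fails for the new system exactly when (1.1) has Fritz John multipliers at $x^*$. Thus $x^*$ satisfies Scaled-AKKT if and only if the new system is not Scaled-AKKT-regular.

For AKKT this recipe fails in both directions.

- If $f\equiv0$ and there are no constraints, every point is AKKT, but the new system satisfies CCP.
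- If we minimize $x_1$ subject to $x_2^2\le0$, the origin is not AKKT, but the new system violates CCP.

So we need a construction that creates a degeneracy out of stationarity and makes all other degeneracies of the original constraints harmless.

## 3 Definitions and basic results

A *residual* is a family of functions $r:\mathbb R^q\times\Lambda\to[0,\infty]$, one for each choice of $E$ and $I$. It may also depend on which constraints are linear. If it does not, we say that it *ignores linearity*.

A *data sequence* is a sequence $(y^k,\lambda^k)\in\mathbb R^q\times\Lambda$ such that $y^k$ converges to a feasible vector. It is *accepted* if $r(y^k,\lambda^k)\to0$.

**Definition 3.1.** A *test* is a residual with the following properties, in which the inequalities appended or deleted are regarded as nonlinear. Whenever $(y^k,\lambda^k)$ is accepted:

- **(T1)** $(y^k,\theta_k\lambda^k)$ is accepted for every bounded sequence $\theta_k>0$.
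- **(T2)** Acceptance is preserved by appending an inequality whose multipliers are null and whose values converge to a negative number.
- **(T3)** Acceptance is preserved by deleting an inequality whose multipliers are bounded.
- **(T4)** There are $\gamma_k\to0$ such that acceptance is preserved by appending an inequality with values $\gamma_k$ and multipliers equal to $1$.

**Definition 3.2.** Let $A$ be a test with residual $r_A$. A feasible point $x^*$ of (1.1) is an *$A$-point* if (1.2) holds for some $x^k\to x^*$ and $\lambda^k\in\Lambda$. A system is *$A$-regular* if its point satisfies KKT for every objective function for which it is an $A$-point.

Being an $A$-point depends on $f$ only through $\nabla f(x^*)$. Hence linear objective functions suffice in the definition of regularity.

The main examples follow, with the convention $\max\emptyset=0$.

| Test | Residual |
|---|---|
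| AKKT | $\sum_{i\in I}\min\{\lambda_i,y_i^-\}$ |
| AGP | $\sum_{i\in I}\lambda_iy_i^-$ |
| LAGP | $r_{\rm AGP}$ if the linear constraints are satisfied, $\infty$ otherwise |
| SAKKT | $\sum_{i\in I,\ y_i<0}\lambda_i$ |
| CAKKT | $\sum_i\lvert\lambda_iy_i\rvert$ |
| PAKKT | $r_{\rm AKKT}+\max\{\lvert\lambda_i\rvert:\lambda_iy_i\le0\}/\max\{1,\lVert\lambda\rVert_\infty\}$ |
| PCAKKT | $r_{\rm PAKKT}+r_{\rm CAKKT}$ |
| PEN | $\min_{\rho\ge0}\lVert\lambda-\rho y^+\rVert$ |

Apart from AGP, LAGP and PEN, these are the usual definitions, up to passing to subsequences and discarding multipliers that tend to zero.

If $\lambda^k-\rho_k(y^k)^+\to0$, we may assume $\rho_k\to\infty$, by adding $(\|(y^k)^+\|+1/k)^{-1/2}$ to $\rho_k$. So the PEN-points are the feasible limits of sequences along which the gradient of $f+\frac{\rho_k}{2}\|c^+\|^2$ tends to zero, with $\rho_k\to\infty$.

The multiplier form of AGP is known. We include the short argument.

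**Proposition 3.1.** *The residuals $r_{\rm AGP}$ and $r_{\rm LAGP}$ define the conditions AGP and LAGP.*

*Proof.* Let $d(x)$ be the projection of $-\nabla f(x)$ onto the polyhedron

$$\{d:\ \langle\nabla c_i(x),d\rangle=0\ (i\in E),\ \ \langle\nabla c_i(x),d\rangle\le c_i(x)^-\ (i\in I)\}.$$

AGP means that $d(x^k)\to0$ for some $x^k\to x^*$. The multipliers of the projection satisfy

$$\nabla f+\nabla c\,\lambda=-d,\qquad r_{\rm AGP}=\langle\nabla c\,\lambda,d\rangle=-\langle d+\nabla f,d\rangle,$$

which gives (1.2). Conversely, the polyhedron contains $0$. So, for every $\lambda\in\Lambda$,

$$\|d\|^2\le-\langle\nabla f,d\rangle\le r_{\rm AGP}+\|\nabla f+\nabla c\,\lambda\|\,\|d\|,$$

and (1.2) implies $d(x^k)\to0$. LAGP is the same condition with $x^k$ required to satisfy the linear constraints. □

**Proposition 3.2.** *The eight residuals above are tests.*

*Proof.* Each satisfies $r(y,\theta\lambda)\le\max\{1,\theta\}\,r(y,\lambda)$, which gives (T1). A strictly satisfied inequality with null multiplier changes none of them, which gives (T2). Deleting an inequality whose multiplier is at most $M$ increases each residual by a factor of at most $\max\{1,M\}$, which gives (T3). In (T4), take $\gamma_k=1/\rho_k$ for PEN and $\gamma_k=1/k$ otherwise. □

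## 4 Recovering a sequential optimality condition from its strict constraint qualification

### 4.1 The companion system

Fix an integer $N\ge2$. The value $N=2$ suffices everywhere except in Theorem 6.2. For $(t,z)\in\mathbb R^2$, put

$$\omega=z^2+t^4,\qquad \Phi(t,z)=z\,\omega^N,\qquad \Psi(t,z)=z\,\omega+t^6 .$$

Differentiating and using $|t^2z|\le\omega/2$, we get

$$\omega^N\le\partial_z\Phi\le(2N+1)\,\omega^N,\qquad \partial_z\Psi\ge\omega, \tag{4.1}$$

$$|\partial_t\Phi|\le2N|t|\,\partial_z\Phi,\qquad|\partial_t\Psi|\le8|t|\,\partial_z\Psi. \tag{4.2}$$

Near the origin, then, both gradients point almost along the $z$-axis, and $\nabla\Phi$ is much smaller than $\nabla\Psi$.

**Definition 4.1.** Let $x^*$ be feasible for (1.1). The *companion system* has variables $\xi=(x,t,z)$ and point $\xi^*=(x^*,0,0)$. Its constraints are those of (1.1) together with

$$f(x)-f(x^*)+\Phi(t,z)\le0, \tag{4.3}$$

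$$\pm(x_i-x_i^*)-\Psi(t,z)\le0\qquad(i=1,\dots,n), \tag{4.4}$$

$$-z-t^2\le0. \tag{4.5}$$

The new inequalities are nonlinear and active at $\xi^*$. The gradients of (4.4) and (4.5) at $\xi^*$ are $(\pm e_i,0,0)$ and $(0,0,-1)$. All other gradients at $\xi^*$ have null $(t,z)$-components. Hence the KKT cone of the companion system is

$$\widehat K=\mathbb R^n\times\{0\}\times(-\infty,0]. \tag{4.6}$$

**Theorem 4.1.** *For every test $A$, the following statements are equivalent:*

1. *$x^*$ is an $A$-point of (1.1);*
2. *$\xi^*$ is an $A$-point for minimizing $-z$ subject to the companion constraints;*
3. *the companion system is not $A$-regular.*

*Proof.* We first show that 1 implies 2. Let $(x^k,\lambda^k)$ satisfy (1.2), and take $\gamma_k\to0$ from (T4). Fix $j\in\mathbb N$ and set $t_j=1/j$ and $\theta_j=t_j^{-4N}$. The map $z\mapsto\Phi(t_j,z)$ is an increasing homeomorphism of $\mathbb R$ that fixes $0$. Therefore the equation

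$$f(x^k)-f(x^*)+\Phi(t_j,z_{jk})=\gamma_k$$

determines $z_{jk}$, and $z_{jk}\to0$ as $k\to\infty$.

At the point $(x^k,t_j,z_{jk})$, give the multipliers $\theta_j\lambda^k$ to the original constraints, $\theta_j$ to (4.3), and $0$ to (4.4) and (4.5). Let $k\to\infty$ with $j$ fixed. The values of (4.4) and (4.5) tend to $-t_j^6$ and $-t_j^2$. By (T4), (T2) and (T1), the residual tends to zero. The corresponding combination of gradients is

$$\theta_j\big(\nabla f(x^k)+\nabla c(x^k)\lambda^k,\ \partial_t\Phi(t_j,z_{jk}),\ \partial_z\Phi(t_j,z_{jk})\big).$$

It tends to $(0,0,1)$, because $\nabla\Phi(t_j,0)=(0,t_j^{4N})$.

Choose $k=k(j)\ge j$ so large that $|z_{jk}|$, the residual, and the distance from this combination to $(0,0,1)$ are all at most $1/j$. The resulting sequence, indexed by $j$, proves statement 2.

Statement 2 implies 3 because $(0,0,1)\notin\widehat K$.

Finally, assume 3. Then there are points $(x^k,t_k,z_k)\to\xi^*$, with accepted multipliers, whose combinations of gradients $v^k$ converge to some $v\notin\widehat K$. Denote the multipliers of the original constraints and of (4.3), (4.4) and (4.5) by $\lambda^k$, $s_k$, $\nu^{k,\pm}\in\mathbb R^n_+$ and $\kappa_k$. Let $\nu_k$ be the sum of all entries of $\nu^{k,+}$ and $\nu^{k,-}$. With derivatives evaluated at $(t_k,z_k)$, define

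$$P_k=s_k\,\partial_z\Phi\ge0,\qquad Q_k=\nu_k\,\partial_z\Psi+\kappa_k\ge0.$$

Then

$$v_x^k=s_k\nabla f(x^k)+\nabla c(x^k)\lambda^k+\nu^{k,+}-\nu^{k,-},\qquad v_z^k=P_k-Q_k, \tag{4.7}$$

and, by (4.2),

$$|v_t^k|=|s_k\partial_t\Phi-\nu_k\partial_t\Psi-2\kappa_kt_k|\le(2N+8)\,|t_k|\,(P_k+Q_k). \tag{4.8}$$

Suppose that $P_k\to0$ along a subsequence. Then $Q_k\to-v_z$ along it, so $v_z\le0$, and (4.8) gives $v_t=0$. This contradicts $v\notin\widehat K$.

Hence $P_k\ge\delta>0$ for large $k$. Since $P_k-Q_k$ is bounded, there is $M$ with $Q_k\le MP_k$. By (4.1),

$$\delta\le(2N+1)\,s_k\omega_k^N,\qquad \nu_k\omega_k+\kappa_k\le M(2N+1)\,s_k\omega_k^N .$$

In particular $\omega_k>0$. Since $\omega_k\to0$ and $N\ge2$, we obtain

$$s_k\to\infty,\qquad\nu_k/s_k\to0,\qquad\kappa_k/s_k\to0.$$

Dividing the first equation of (4.7) by $s_k$ yields

$$\nabla f(x^k)+\nabla c(x^k)\,\lambda^k/s_k\to0.$$

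By (T1), the data sequence remains accepted after all its multipliers are divided by $s_k$. The multipliers of (4.3)–(4.5) are then bounded, so (T3) allows us to delete these inequalities. Thus $(c(x^k),\lambda^k/s_k)$ is accepted, and $x^*$ is an $A$-point. □

### 4.2 Equivalence of the direct and indirect analyses

From now on, $\mathcal C$ is one of the classes of $C^s$ functions ($1\le s\le\infty$), of real analytic functions, or of polynomials. The numbers of variables and constraints are unrestricted. If a problem has data in $\mathcal C$, so does its companion system.

**Theorem 4.2.** *Let $B$ be a test and let $\mathcal A$ be a family of tests. The following statements are equivalent:*

1. *every system in $\mathcal C$ that is $A$-regular for all $A\in\mathcal A$ is $B$-regular;*
2. *every $B$-point of a problem in $\mathcal C$ is an $A$-point for some $A\in\mathcal A$.*

*In particular, two tests have the same weakest strict constraint qualification on $\mathcal C$ if and only if they define the same condition on $\mathcal C$.*

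*Proof.* Assume 2, and take a system that is $A$-regular for all $A\in\mathcal A$. If its point is a $B$-point for a linear objective function, then it is an $A$-point for some $A\in\mathcal A$, and so it satisfies KKT.

Assume 1, and let $x^*$ be a $B$-point. By Theorem 4.1 the companion system is not $B$-regular. So it fails to be $A$-regular for some $A\in\mathcal A$. By Theorem 4.1 again, $x^*$ is an $A$-point. □

Disjunctions of qualifications can be handled too. Call a test *hereditary* if acceptance survives both deleting arbitrary constraints and appending constraints with constant feasible values and null multipliers. AKKT, AGP, LAGP, SAKKT, CAKKT and PEN are hereditary.

**Corollary 4.3.** *Suppose that $B_1,\dots,B_l$ and all tests in $\mathcal A$ are hereditary. Then regularity for all $A\in\mathcal A$ implies, on $\mathcal C$, regularity for at least one $B_j$ if and only if statement 2 of Theorem 4.2 holds for one fixed $B_j$.*

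*Proof.* Sufficiency follows from Theorem 4.2. For necessity, consider a product of systems in disjoint groups of variables. Its KKT cone is the product of their KKT cones. For a hereditary test, a sequence for the product can be restricted to any factor. Likewise, a sequence for one factor can be extended to the product by constant points and null multipliers. So the product is regular exactly when all factors are.

If statement 2 fails for every $B_j$, Theorem 4.2 gives, for each $j$, a system that is regular for all $A\in\mathcal A$ and not for $B_j$. Their product is regular for all $A\in\mathcal A$ and for no $B_j$. □

The diagonal choice of $k(j)$ in Theorem 4.1 uses the fact that acceptance is defined by a residual tending to zero. This hypothesis cannot be dropped.

**Example 4.1.** (Two different conditions with the same weakest strict constraint qualification.)

Let $B$ accept the data sequences that AKKT accepts and on which $r_{\rm SAKKT}$ is *bounded*. This family of sequences obeys (T1)–(T4), and SAKKT implies $B$.

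*SAKKT-regularity and $B$-regularity coincide.* Let $\nabla c(x^k)\lambda^k\to v$ along a sequence accepted by $B$. Along a subsequence, the contribution of the strictly satisfied inequalities converges to some $u\in K$. Under SAKKT-regularity the remainder $v-u$ belongs to $K$, so $v\in K$. The other implication holds because SAKKT implies $B$.

*$B$ does not imply SAKKT.* Take $x^*=0$ in the problem

$$\text{Minimize }-x_1-x_2\ \text{ subject to }\ x_2-x_1^2\le0,\quad x_1^7-x_2^3\le0.$$

The choice $x^k=(1/k,0)$, $\lambda^k=(1,k^6/7)$ shows that $B$ holds. Near the origin, both constraint values are nonnegative only at the origin itself, where the second gradient vanishes. An SAKKT sequence would therefore have to approximate $(1,1)$ by nonnegative multiples of a single one of the vectors $(-2x_1,1)$ and $(7x_1^6,-3x_2^2)$. This is impossible.

### 4.3 Cone and geometric constraints

The original constraints enter the companion system unchanged, so their form is immaterial. Suppose that they consist of a block $G(x)\in D$ together with scalar inequalities, where $G$ is $C^1$ and $D$ is a closed subset of a Euclidean space. Let the multipliers of $G$ range over a cone. In place of KKT, use any pointwise condition that restricts the multiplier of $G$ to a nonempty set determined by $G(x^*)$ and treats the scalar inequalities as usual. Conic KKT conditions, and M- and C-stationarity for complementarity constraints, have this form.

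**Proposition 4.4.** *In this setting, Theorems 4.1 and 4.2 hold for all residuals that satisfy (T1)–(T4).*

*Proof.* Because of (4.4), the admissible combinations of gradients at $\xi^*$ still form the cone (4.6). Apart from this fact and (T1)–(T4), the proofs use only that multipliers may be multiplied by positive scalars. □

## 5 Relations between strict constraint qualifications

### 5.1 A numerical criterion

Throughout this section the tests ignore linearity. We first show that a data sequence with divergent multipliers can be realized by a problem that has essentially no other approximately stationary sequence.

**Lemma 5.1.** *Let $(y^k,\lambda^k)$ be a data sequence with $\|\lambda^k\|\to\infty$, and let $\eta_k>0$. After passing to a subsequence, there is a $C^1$ problem with a feasible point $x^*$ such that:*

1. *there are $x^k\to x^*$ with $c(x^k)=y^k$ and $\nabla f(x^k)+\nabla c(x^k)\lambda^k=0$;*
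2. *if $\tilde x^j\to x^*$ and $\nabla f(\tilde x^j)+\nabla c(\tilde x^j)\mu^j\to0$, then there are $k(j)\to\infty$ and $\theta_j\to1$ such that $\|c(\tilde x^j)-y^{k(j)}\|\le\eta_{k(j)}$ for large $j$, and $\theta_j\mu^j-\lambda^{k(j)}\to0$.*

*Proof.* Along a subsequence, one fixed entry of $\lambda^k$ is nonzero and has maximal modulus. Label it $0$, and write $\lambda=(\lambda_0,\hat\lambda)$ and $y=(y_0,\hat y)$. Put

$$y^*=\lim y^k,\qquad\beta_k=1/\lambda_0^k,\qquad\ell^k=\beta_k\hat\lambda^k.$$

We may assume that $\ell^k\to\ell$. Define affine functions on $\mathbb R^{q-1}$ by

$$L_k(u)=y_0^k-\langle\ell^k,u-\hat y^k\rangle,\qquad L(u)=y_0^*-\langle\ell,u-\hat y^*\rangle.$$

After a further extraction and renumbering, $\beta_k$ and all coefficients of $L_k-L$ have modulus at most $8^{-k}$.

The variables are $x=(t,u,w)\in\mathbb R\times\mathbb R^{q-1}\times\mathbb R$. Set $w_k=4^{-k}$, $x^k=(0,\hat y^k,w_k)$ and $x^*=(0,\hat y^*,0)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and null outside $(-2,2)$. For $0<\rho_k\le w_k/16$ and $\delta_k=\rho_k\beta_k^2$, define

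$$\begin{aligned}\varphi_k(x)={}&\chi\Big(\frac{4(w-w_k)}{w_k}\Big)\big[L_k(u)-L(u)+2^{-k}(w-w_k)\big]\\&+\beta_k\,t\,\chi\Big(\frac{\|x-x^k\|}{2\rho_k}\Big)-2^{-k}\delta_k\sin\Big(\frac{w-w_k}{\delta_k}\Big)\chi\Big(\frac{\|x-x^k\|}{\rho_k}\Big).\end{aligned}$$

These functions are supported in the disjoint slabs $|w-w_k|\le w_k/2$. On bounded sets, $\varphi_k$ and $\nabla\varphi_k$ are $O(2^{-k})$, uniformly in the choice of $\rho_k$. Hence $\varphi=L(u)+\sum_k\varphi_k$ is $C^1$. Define

$$f(x)=-t,\qquad c_0(x)=\varphi(x),\qquad\hat c(x)=u.$$

Then $c(x^*)=y^*$, $c(x^k)=y^k$ and $\nabla\varphi(x^k)=(\beta_k,-\ell^k,0)$. This proves item 1. Using the uniform gradient bound, fix $\rho_k$ so small that $\|c(x)-y^k\|\le\eta_k$ on $\mathbb B(x^k,2\rho_k)$.

The hypothesis of item 2 says that, at $\tilde x^j$,

$$\mu_0^j\,\partial_t\varphi\to1,\qquad\mu_0^j\,\partial_w\varphi\to0,\qquad\hat\mu^j+\mu_0^j\nabla_u\varphi\to0. \tag{5.1}$$

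Outside the balls $\mathbb B(x^k,4\rho_k)$ we have $\partial_t\varphi=0$. So, for large $j$, the point $\tilde x^j$ lies in one of them, with index $k=k(j)$. Each ball is at positive distance from $x^*$, so $k(j)\to\infty$.

On the shell $2\rho_k\le\|x-x^k\|\le4\rho_k$ we have $\partial_t\varphi=O(8^{-k})$ and $\partial_w\varphi=2^{-k}+O(8^{-k})$. This is incompatible with the first two limits in (5.1). Thus $\tilde x^j\in\mathbb B(x^k,2\rho_k)$ for large $j$, which gives the estimate on $c(\tilde x^j)$.

On this smaller ball,

$$\partial_t\varphi=\beta_k+O(\beta_k^2),\qquad\nabla_u\varphi=-\ell^k+O(\beta_k^2).$$

By (5.1), $\theta_j:=\lambda_0^k/\mu_0^j\to1$ and $\theta_j\hat\mu^j=-\lambda_0^k\nabla_u\varphi+o(1)=\hat\lambda^k+o(1)$. □

We say that $A$ *firmly rejects* a data sequence if there are $\varepsilon>0$ and $\eta_k>0$ such that, for all large $k$,

$$r_A(y,\lambda)>\varepsilon\quad\text{whenever}\quad\|y-y^k\|\le\eta_k,\ \ \lambda\in\Lambda,\ \ \|\lambda-\lambda^k\|\le\varepsilon. \tag{5.2}$$

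**Proposition 5.2.** *Suppose that a test $B$ accepts a data sequence with $\inf_k\|\lambda^k\|>0$, and that the tests $A_1,\dots,A_l$ firmly reject it. Then some $C^1$ system is $A_i$-regular for every $i$ and is not $B$-regular.*

*Proof.* Take $\varepsilon$ and $\eta_k$ that work in (5.2) for all the $A_i$. By (T1), there are increasing indices $k_m$ with $r_B(y^{k_m},m\lambda^{k_m})\le1/m$. Apply Lemma 5.1 to $(y^{k_m},m\lambda^{k_m})$ with tolerances $\eta_{k_m}$. By item 1, the resulting $x^*$ is a $B$-point.

Suppose that $x^*$ is an $A_i$-point, with sequences $\tilde x^j$ and $\mu^j$. Item 2 provides $m=m(j)\to\infty$ and $\theta_j\to1$ such that

$$\|c(\tilde x^j)-y^{k_m}\|\le\eta_{k_m},\qquad\theta_j\mu^j/m-\lambda^{k_m}\to0.$$

By (T1), $A_i$ accepts $(c(\tilde x^j),\theta_j\mu^j/m)$, which contradicts (5.2). So $x^*$ is an $A_i$-point for no $i$. By Theorem 4.1, its companion system has the required properties. □

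**Theorem 5.3.** *Let $A$ and $B$ be tests that ignore linearity. Assume that $r_A$ is lower semicontinuous and that $r_A(y,0)=0$ for all $y$. The following statements are equivalent:*

1. *$A$-regularity implies $B$-regularity for all $C^1$ systems;*
2. *every $B$-point of a $C^1$ problem is an $A$-point;*
3. *for all $E$ and $I$, every feasible $y^*$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. If $\|y-y^*\|\le\delta$ and $r_B(y,\lambda)\le\delta$, then $r_A(y,\lambda')\le\varepsilon$ for some $\lambda'\in\Lambda$ with $\|\lambda'-\lambda\|\le\varepsilon$.*

*Proof.* Under statement 3, a sequence accepted by $B$ becomes accepted by $A$ after a vanishing change of multipliers. Such a change does not affect the first limit in (1.2). So 3 implies 2, and 2 implies 1.

If 3 fails, there are $\varepsilon>0$ and a sequence accepted by $B$ such that $r_A(y^k,\cdot)>\varepsilon$ on the compact set $\Lambda\cap\mathbb B(\lambda^k,\varepsilon)$. Since $r_A(y^k,0)=0$, we have $\|\lambda^k\|>\varepsilon$. Lower semicontinuity and compactness give (5.2). By Proposition 5.2, statement 1 fails. □

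### 5.2 Consequences for the landscape of constraint qualifications

Inspection of the residuals gives

$$\begin{gathered}\text{PEN}\Rightarrow\text{SAKKT}\Rightarrow\text{AGP}\Rightarrow\text{AKKT},\qquad\text{PCAKKT}\Rightarrow\text{CAKKT}\Rightarrow\text{AGP},\\ \text{PEN}\Rightarrow\text{PAKKT},\qquad\text{PCAKKT}\Rightarrow\text{PAKKT}\Rightarrow\text{AKKT}.\end{gathered} \tag{5.3}$$

Several separations between the corresponding qualifications are known through individual examples [1, 3, 6, 8]. Four numerical sequences now give all of them.

**Corollary 5.4.** *For $C^1$ systems, the only implications between two of the seven qualifications associated with (5.3) are those obtained by reversing and composing its arrows.*

*Proof.* Apply Proposition 5.2 to the following sequences, with $\eta_k=k^{-4}$ and $\varepsilon=1/2$.

| Constraints | $y^k$ | $\lambda^k$ | Accepted by | Firmly rejected by |
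|---|---|---|---|---|
| one inequality | $k^{-1}$ | $k$ | PEN | CAKKT |
| two inequalities | $(k^{-3},-k^{-3})$ | $(k^2,k)$ | PCAKKT | SAKKT |
| two inequalities | $(k^{-1},-k^{-1})$ | $(k^2,k)$ | PAKKT | AGP |
| one equality | $-k^{-2}$ | $k$ | SAKKT, CAKKT | PAKKT |

Any arrow that does not follow from (5.3), composed with arrows of (5.3), would yield one of the five implications that the table excludes. □

In particular, SAKKT-regularity does not imply CAKKT-regularity, contrary to item 4 of Theorem 5.1 in the November 2015 version of [6].

Conjunctions are equally easy to examine. For two inequalities, the sequence $y^k=(k^{-1},-k^{-2})$, $\lambda^k=(k,k)$ shows that SAKKT-regularity and CAKKT-regularity together do not imply AGP-regularity.

**Corollary 5.5.** *Every countable partial order is the implication order, on $C^1$ systems, of a family of weakest strict constraint qualifications lying between CCP and AGP-regularity.*

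*Proof.* For a set $S$ of positive integers, put $Y_S=\{-1/m:m\in S\}$ and

$$r_S=r_{\rm AKKT}+\sum_{i\in I,\ y_i\notin Y_S}\lambda_iy_i^-.$$

As in Proposition 3.2, this is a test. It lies between AGP and AKKT.

If $S'\setminus S$ is finite, then $r_{S'}\to0$ implies $r_S\to0$, because the term $r_{\rm AKKT}$ forces the additional multipliers to vanish. If $S'\setminus S$ is infinite, the pairs $(-1/m,m)$ with $m\in S'\setminus S$ form a sequence accepted by $r_{S'}$ and firmly rejected by $r_S$. Thus $S$-regularity implies $S'$-regularity exactly when $S'\setminus S$ is finite.

Given a countable partial order, choose disjoint infinite sets $N_a$ indexed by its elements, and use the sets $S_a=\bigcup_{b\ge a}N_b$. □

**Example 5.1.** (CAKKT-regularity does not protect the inexact quadratic penalty method, even for $C^\infty$ data.)

Under a Łojasiewicz-type inequality, which holds for analytic data, PEN implies CAKKT [7]. One could hope to dispense with that inequality when the only desired conclusion is KKT under CAKKT-regularity. This is not possible.

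Let $\psi(s)=e^{-1/s^2}\sin^2(1/s)$, with $\psi(0)=0$, and take $x^*=0$ in

$$\text{Minimize }-x_1\ \text{ subject to }\ c(x):=e^{x_1}\psi(x_2)=0.$$

*The origin is not a CAKKT-point.* The first component of the stationarity condition gives $\lambda^kc(x^k)\to1$.

*The origin is a PEN-point.* Take local maximizers $s_k\to0$ of $\psi$ with $\psi(s_k)>0$, and put $x^k=(0,s_k)$ and $\lambda^k=1/\psi(s_k)$.

By Theorem 4.1, the companion system is $C^\infty$ and CAKKT-regular. Yet, for the objective function $-z$, approximate stationary points of its quadratic penalty functions converge to the feasible non-KKT point $\xi^*$.

The same pair of tests shows that Theorem 5.3 does not extend to analytic data, although Theorem 4.2 does.

## 6 Relations with the constraint qualifications of Abadie and Guignard

It is observed in [6] that a strict constraint qualification associated with a necessary optimality condition is a constraint qualification. The converse holds for tests.

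**Theorem 6.1.** *Let $A$ be a test. Then $A$-regularity is a constraint qualification on $\mathcal C$ if and only if every local minimizer of a problem in $\mathcal C$ is an $A$-point.*

*Proof.* If local minimizers are $A$-points, they satisfy KKT under $A$-regularity.

Conversely, let $x^*$ be a local minimizer. By (4.3), the feasible points of the companion system near $\xi^*$ satisfy $\Phi(t,z)\le0$, that is, $z\le0$. So $\xi^*$ is a local minimizer of $-z$, and by (4.6) it is not a KKT point. Hence no constraint qualification holds at $\xi^*$. If $A$-regularity is a constraint qualification, it fails there, and $x^*$ is an $A$-point by Theorem 4.1. □

For analytic problems, the same construction recovers local optimality itself from its weakest constraint qualification.

**Theorem 6.2.** *Let $x^*$ be a feasible point of a problem with analytic data. For all sufficiently large $N$, the following statements are equivalent:*

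1. *$x^*$ is a local minimizer;*
2. *the companion system violates Guignard's constraint qualification;*
3. *the companion system violates Abadie's constraint qualification.*

*Proof.* The previous proof shows that 1 implies 2 for every $N$. Statement 2 implies 3 because Abadie's qualification implies Guignard's.

Suppose that 1 fails. Then $x^*$ is in the closure of the semianalytic set of feasible points with $f(x)<f(x^*)$. By the curve selection lemma [12], there is an analytic arc $x(u)$ with $x(0)=x^*$ that lies in this set for small $u>0$. Hence

$$\|x(u)-x^*\|=O(u),\qquad f(x(u))\le f(x^*)-bu^\alpha$$

for some $b>0$ and some integer $\alpha\ge1$. Let $N\ge2\alpha$.

The linearized cone of the companion system is $\{0\}\times\mathbb R\times[0,\infty)$. For $\tau\in\mathbb R$ and $\zeta>0$, consider the curve $(x(s^4),s\tau,s\zeta)$ with $s\downarrow0$. Along it,

$$\Psi\ge\zeta^3s^3,\qquad\|x(s^4)-x^*\|=O(s^4),\qquad\Phi=O(s^{2N+1})=o(s^{4\alpha}).$$

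So (4.3)–(4.5) hold for small $s$, and $(0,\tau,\zeta)$ is a tangent direction. The tangent cone is closed and is contained in the linearized cone. Therefore the two cones coincide, and statement 3 fails. □

## 7 Final remarks

For conditions defined by tests, the direct and indirect analyses of [6] carry the same information. A weakest strict constraint qualification makes no reference to an objective function. Nevertheless, once it is known on all systems, it determines which points satisfy the optimality condition for every objective function. Every example that separates two such conditions yields, by (4.3)–(4.5), an equally smooth example that separates their qualifications.

There is also a consequence for convergence theory. Suppose that the possible feasible limits of a method are exactly the $B$-points of some test, as happens for the inexact quadratic penalty method. Then the statement that these limits satisfy KKT under $A$-regularity, on all problems of $\mathcal C$, is equivalent to the statement that they are always $A$-points. No argument can establish the first statement while the second is false.

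The results have limits. The companion system has additional variables and nonconvex inequalities, so Theorem 4.2 makes no assertion about a fixed dimension, about equality constraints alone, or about convex problems. Conditions that include a boundedness requirement can violate the duality, as Example 4.1 shows. We have not treated second-order conditions. It also remains to find the counterpart of the numerical criterion for analytic data, where the Łojasiewicz inequality produces additional implications.
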